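# A Short Proof of the Optimal I/O Bounds for Sparse Matrix Dense Vector Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bender, Brodal, Fagerberg, Jacob, and Vicari determined how many block transfers are needed to compute $y=Ax$ in the semiring I/O-model, where $A$ is an $N\times N$ matrix with $kN$ nonzeros. We give a short, self-contained proof of their theorem. For block size $B\le N$, memory size $M\ge 3B$, and $k\le N^{1-\varepsilon}$ with fixed $0<\varepsilon<1$, the worst-case cost is

$$\Theta\left(\min\left\{\frac{kN}{B}\left(1+\log^+_{M/B}R\right),\ kN\right\}\right).$$

Here $R=N/\max\{k,M\}$ if $A$ is stored in column major order, $R=N/(kM)$ if the algorithm chooses the layout of $A$, and $\log^+=\max\{0,\log\}$. The proof describes every row and every column by a walk in one undirected graph of degree $\mathcal O(M/B)$. One encoding and one short calculation give both lower bounds, with constants at least as good as those of the original report.

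## 1 Introduction

Sparse-matrix dense-vector multiplication (SpMV) asks for $y=Ax$, where few entries of $A$ are nonzero. It is the inner loop of many iterative methods, and on large inputs its cost is governed by data movement. The I/O-model of Aggarwal and Vitter [1] measures this cost by the number of transfers of $B$-element blocks between a disk and a memory of size $M$.

With one nonzero per column, SpMV includes permuting, whose complexity was found in [1] by a counting argument. For a dense matrix, the cost is that of a scan. Bender, Brodal, Fagerberg, Jacob, and Vicari [2, 3] proved tight bounds between these extremes for programs that work over every commutative semiring. Greiner and Jacob extended the method to rectangular matrices and several vectors [5], and to parallel machines [6].

These lower bounds count how the configuration of the machine can change with each I/O. In [2], the program is first normalized. Variables are then traced forward in time and partial sums backward, with empty placeholder sums making the two directions symmetric. A third trace records the multiplications. Each layout leads to its own inequality, which is solved by a case analysis resting on three technical lemmas.

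Our proof also counts matrices, but it counts them through connected subgraphs of an undirected graph. Connectivity does not depend on the direction of time, so copying a variable and collecting a sum are described in the same way. Normalization, placeholders, time reversal, and the separate traces all become unnecessary. The resulting inequality is solved without cases and without thresholds on $N$ or $B$.

Several ingredients come from earlier work. Cutting a program into rounds goes back to Hong and Kung [7]. Our graph of rounds is essentially the one used by Farhadi, Hajiaghayi, Larsen, and Shi [4] in their conditional lower bound for integer sorting. They also count the possible graphs, and then argue about distances between sources and destinations. Counting connected subgraphs by walks is folklore. The model, the hard family of matrices, the algorithms, and the observation that useful values belong to a single row or column are from [2]. Our contribution is the common encoding and the calculation that follows it. No result of these papers is used without proof.

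**Results.** All results concern the semiring I/O-machine with $M\ge3B$ and $k\le N^{1-\varepsilon}$, $0<\varepsilon<1$. Theorem numbers and constants quoted for comparison are those of the report [2].

- For both matrix layouts, with $R$ as in the abstract and $\kappa=\min\{\varepsilon/3,1/16\}$, the worst-case number of I/Os is at least
$$\min\left\{\kappa\,\frac{kN}{B}\log_{M/B}R,\ \frac{\varepsilon}{8(2-\varepsilon)}\,kN\right\}.$$
This contains Theorems 3 and 7 of [2], including their constants.

- For $N\ge B$, this bound and the scanning bound together are tight up to a factor depending only on $\varepsilon$.

- For $k\ge3$, the bound for free matrix layout survives, up to a constant factor, when the algorithm also chooses the order of $x$ and $y$. This contains Corollary 8 of [2].

**Map.** Section 2 defines the model. Section 3 recalls the cache-aware algorithms; the cache-oblivious variant in [2] is not revisited. Section 4 proves the lower bound for both matrix layouts, and Section 5 extends it to free vector layouts.

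### 1.1 Roadmap of the Lower Bound

The **conformation** of a matrix is the set of positions $(i,j)$ of its nonzeros, which we call its **entries**. It is **$k$-regular** if every column has exactly $k$ entries. There are $\binom Nk^N$ such conformations, and we show that a fast program yields a short description of its conformation.

We cut the program into rounds of about $M/B$ I/Os and join two rounds if one hands data to the other. The copies of $x_j$ spread over a connected region of this graph, and so do the partial sums of $y_i$. For a program with $\ell$ I/Os, all regions together have $\mathcal O(B\ell)$ edges. We describe each region by a walk, at $\mathcal O(\log(M/B))$ bits per step. The walk for row $i$ meets every column that has an entry in this row. Few columns are present in any one round, so naming the entry at that moment is cheap.

## 2 Model of Computation

The **semiring I/O-machine** of [2] has a **memory** of $M$ cells and a disk divided into **tracks** of $B$ cells. Every cell holds an element of a commutative semiring. The operations are as follows.

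- A **computation** sets a memory cell to $0$, to $1$, to the content of a memory cell, or to the sum or product of two memory cells.
- A **read** moves a track into the first $B$ memory cells and leaves zeros on the track.
- A **write** copies the first $B$ memory cells to a track.

Reads and writes are the **I/Os**. A **program** is a finite sequence of operations. An algorithm may choose a different program for every conformation, and that program must compute $y=Ax$ over every commutative semiring.

Initially, the coefficients $a_{ij}$ and the variables $x_j$ are stored as two contiguous arrays, and all other cells are zero. The result $y$ must form a contiguous array as well. Each array begins at the start of a prescribed track. In **column major layout**, the coefficients are ordered by column, and by row within a column. In **free layout**, the algorithm chooses their order together with the program. The vectors are in index order until Section 5.

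Throughout, $k$ is a positive integer, and we write

$$h=kN,\qquad \mu=\frac MB\ge3,\qquad
w=\begin{cases}\lceil B/k\rceil&\text{column major layout,}\\ B&\text{free layout,}\end{cases}
\qquad Q=\frac N{kw}.$$

In both layouts $w\le B\le kw$. For column major layout we have $\max\{k,B\}\le kw\le\max\{k,M\}$, and for free layout $Q=\mu R$. Thus, in both layouts,

$$R\le Q\le\mu R. \tag{1}$$

We run a program on indeterminates $a_{ij}$ and $x_j$, in the semiring of polynomials over the natural numbers. An **item** is a value placed in a cell, initially or by an operation. It exists until that cell is overwritten. Its **operands** are the items from which it was computed, copied, or transferred. Only inputs and the constants $0$ and $1$ can lack operands. A **chain** is a sequence of items, each an operand of the next.

A **line** is a row or a column. An item **belongs to column $j$** if its value is $x_j$. It **belongs to row $i$** if its value is some $a_{ij}$, or the sum of a nonempty set of terms of $y_i=\sum_j a_{ij}x_j$. No item belongs to two lines.

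**Lemma 1.** *Every correct program has the following properties.*

*(i) An item whose value is an indeterminate is reached from the corresponding input by a chain of items with that value.*

*(ii) For every entry $(i,j)$, a chain of items of row $i$ leads from the input $a_{ij}$ to the output $y_i$. One of its steps is a multiplication by an item with value $x_j$.*

*Proof.* If $f+g$ or $fg$ is an indeterminate, then $f$ or $g$ is that indeterminate. Following such operands backward proves (i).

For (ii), go backward from $y_i$, keeping an item whose value $p$ is a sum of distinct terms of $y_i$ that includes $a_{ij}x_j$. At a copy or transfer, pass to the operand. If $p=f+g$, nothing cancels, so we can pass to the summand containing $a_{ij}x_j$.

If $p=fg$, then one factor, say $g$, contains no matrix coefficient, because $p$ has degree one in these. Hence $x_j=\partial p/\partial a_{ij}=g\cdot\partial f/\partial a_{ij}$, and $g$ is $1$ or $x_j$. If $g=1$, pass to $f$. As $p$ is neither an input nor a constant, we eventually reach the case $g=x_j$. Then $x_j$ divides every term of $p$, so $p=a_{ij}x_j$ and $f=a_{ij}$. Part (i) completes the chain. □

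### 2.1 Discussion of the model

We put no restriction on intermediate results. A program may recompute values, keep several partial sums of one row, or form useless polynomials. All I/Os are counted, including those that fetch coefficients.

A read that preserves its track can be simulated by a read followed by a write. Allowing such reads therefore changes the bounds by at most a factor of two.

## 3 Algorithms

For completeness we recall the algorithms of [2], with minor changes. They apply to every conformation with $h$ entries. We assume $N\ge B$, since otherwise both vectors fit in memory and one scan of the matrix suffices.

Adding the products $a_{ij}x_j$ to their destinations one at a time takes $\mathcal O(h)$ I/Os. The alternative is to merge. A **run** is a list of partial sums, at most one per row, sorted by row. We show below how to form, with $\mathcal O(h/B)$ I/Os, at most $4kQ$ runs that together contain every product once. Since $kQ=N/w\le h/B$, they occupy $\mathcal O(h/B)$ tracks, even if each starts on a new track.

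Merge the runs in groups of $\lfloor\mu\rfloor-1\ge\sqrt\mu$, adding partial sums of the same row when they meet. Each pass costs $\mathcal O(h/B)$ I/Os. After $\mathcal O(1+\log^+_\mu Q)$ passes, at most $k$ runs remain. Each has length at most $N$, so adding them to $y$ in turn costs $\mathcal O(h/B)$ I/Os.

### 3.1 Column Major Layout

Scan $A$ and $x$ together to form the products. If $k\ge B$, the columns serve as $N=kQ$ runs. If $k<B$, turn each track of products into a run in memory. In this case $kw<2B$, so there are $\lceil h/B\rceil\le2h/B\le4kQ$ runs.

### 3.2 Free Layout of the Matrix

Divide the columns into groups of $B$, and store each group by rows. Keeping the corresponding track of $x$ in memory, scan a group to produce one run. This gives $\lceil N/B\rceil\le2kQ$ runs. By (1), we have shown the following.

**Lemma 2.** *For $M\ge3B$ and $N\ge B$, in either layout, SpMV can be performed with $\mathcal O\left(\min\left\{\frac hB(1+\log^+_\mu R),\,h\right\}\right)$ I/Os.*

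## 4 A Lower Bound

Fix one of the two layouts and an algorithm that uses at most $\ell$ I/Os on every $k$-regular conformation. By appending reads of an unused track, we let every program have exactly $\ell$ I/Os. All inputs must be read, which gives the **scanning bound**

$$h+N\le B\ell. \tag{2}$$

The **schedule** of a program lists the direction and the track of each I/O. The three arrays occupy at most $3\lceil h/B\rceil\le3\ell$ tracks. Any other tracks that are used can be renamed to lie in a fixed set of $\ell$ addresses. Hence there are at most $(8\ell)^\ell$ schedules.

### 4.1 Rounds and Regions

Let $m=\lceil\mu\rceil$, and cut a program into **rounds** after every $m$-th I/O. The rounds are the vertices of an undirected multigraph $G$ with two kinds of edges.

- Each cut gives an edge between the two adjacent rounds. It **carries** the $M$ items in memory at the cut.
- Each write for which the next access to the same track is a read in a later round gives an edge between the two rounds. It **carries** the $B$ items written.

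The schedule determines $G$. Every I/O takes part in at most one edge of the second kind. Thus the degree of $G$ is at most $m+2$, and the number of items carried, summed over all edges, is at most

$$M\cdot\frac\ell m+B\cdot\frac\ell2\le\frac32B\ell. \tag{3}$$

The **root** of column $j$ is the round of the first access to the track of the input $x_j$. The root of row $i$ is the round of the last access to the track of the output $y_i$. (If there is no such access, the row is empty, and we take the first round.) The **region** of a line is the connected component of its root when we keep only the edges that carry an item of that line. No item belongs to two lines, so by (3) the edge counts of all regions sum to at most $\frac32B\ell$.

Regions contain the chains of Lemma 1. To see this, suppose that an item is created in one round and used in a later one. If it is in memory, it is carried by the edges of all cuts in between. If it is on disk, it is carried by an edge joining the two rounds, since an intermediate access to its track would have destroyed it. For the same reason, the input $x_j$ is read, and the output $y_i$ of a nonempty row is written, in the respective root. Consequently:

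> (∗) If a chain of items of one line starts at the input $x_j$ or ends at the output $y_i$, then every operation that creates or uses one of its items takes place in the region of that line.

The layouts differ only in where a row meets a column. We call column $j$ a **candidate** of round $r$

- in column major layout, if $r$ accesses a track that initially holds a coefficient of column $j$;
- in free layout, if the region of column $j$ contains $r$.

In column major layout, column $j$ occupies positions $(j-1)k+1,\dots,jk$ for every $k$-regular conformation. So in both layouts, the schedule and the column regions determine the candidates of every round.

**Lemma 3.** *Every round has at most $2mw$ candidates. For every entry $(i,j)$, column $j$ is a candidate of some round in the region of row $i$.*

*Proof.* In column major layout, a track meets at most $\lceil B/k\rceil+1\le2w$ columns, and a round accesses at most $m$ tracks. The round that reads the input $a_{ij}$ has $j$ as a candidate. It lies in the region of row $i$ by Lemma 1(ii) and (∗).

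In free layout, a round in the region of column $j$ is the root or is incident to an edge carrying $x_j$. Either way, $x_j$ is in memory at some moment of the round. By Lemma 1(i), it was there when the round began or was read during the round. This allows at most $M+mB\le2mw$ candidates. By Lemma 1 and (∗), the multiplication in Lemma 1(ii) takes place in the regions of both row $i$ and column $j$. □

### 4.2 Counting $k$-Regular Conformations

**Lemma 4.** *In either layout,* $\displaystyle\binom Nk^N\le(8\ell)^\ell\,\mu^{10B\ell}\,w^h$.

*Proof.* We encode a conformation by the schedule of its program, a word, and a list of $h$ numbers.

Number the edges at each vertex of $G$ from $1$ to at most $m+2$, in a way that depends only on the schedule. Doubling the edges of a region makes it Eulerian. Hence a region with $e$ edges has a walk of $2e$ steps that starts at the root and visits all its vertices. The word lists such a walk for each column and then for each row, in index order. A step is written as its edge number, and each walk ends with the symbol $\#$.

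For every entry $(i,j)$, Lemma 3 provides a moment at which the walk of row $i$ is at a round that has $j$ as a candidate. Insert a symbol $\star$ at one such moment. The list records, for each $\star$ in order, the rank of $j$ among the candidates of that round.

This code determines the conformation. The schedule gives $G$ and the roots. The column walks then give the rounds of each column region, and with them all candidates. Finally, each $\star$ in a row walk, together with its rank, gives an entry.

The walks have at most $3B\ell$ steps in total, so we can pad the word with $\#$ to length $3B\ell+h+2N$. Its alphabet has $m+4$ symbols. Since $\mu\ge3$ and $m<\mu+1$, both $m+4$ and $2m$ are at most $\mu^2$. By (2), the number of choices for the word and the list is at most

$$(m+4)^{3B\ell+h+2N}(2mw)^h\le\mu^{6B\ell+4(h+N)}w^h\le\mu^{10B\ell}w^h.$$

Multiplying by the number of schedules proves the lemma. □

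### 4.3 Column Major and Free Layout

It remains to solve this inequality for $\ell$. We do so by bounding the cost $8\ell$ of naming an I/O by a power of $Q$ times a power of $\mu$.

**Theorem 5.** *Let $M\ge3B$, $0<\varepsilon<1$, and $k\le N^{1-\varepsilon}$. Suppose that an algorithm for the semiring I/O-machine computes $Ax$ for all $k$-regular $N\times N$ matrices with at most $\ell$ I/Os, in column major or in free layout. Then, with $\kappa=\min\{\varepsilon/3,1/16\}$,*

$$\ell\ge\min\left\{\kappa\,\frac{kN}B\log_{M/B}Q,\ \frac{\varepsilon}{8(2-\varepsilon)}\,kN\right\}.$$

*Here $Q\ge N/\max\{k,M\}$ for column major layout, and $Q=N/(kB)$ for free layout.*

*Proof.* Put $d=(2-\varepsilon)/\varepsilon\ge1$. We may assume $Q\ge1$ and $\ell\le h/(8d)$, as otherwise there is nothing to prove. Every positive integer $B$ satisfies $B\le3^{B/3}$, so $w\le\mu^{B/3}$. Therefore

$$8\ell\le h\le N^{2-\varepsilon}\le(N/k)^d=(Qw)^d\le Q^d\mu^{dB/3}.$$

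Insert this and $\binom Nk^N\ge(N/k)^h=Q^hw^h$ into Lemma 4. The factor $w^h$ cancels, and we obtain

$$Q^{7h/8}\le Q^{h-d\ell}\le\mu^{(10+d/3)B\ell}. \tag{4}$$

Since $\kappa(10+d/3)\le\frac{10}{16}+\frac29<\frac78$, taking logarithms gives $B\ell\ge\kappa h\log_\mu Q$. □

For column major layout, this implies Theorem 3 of [2], which has $\min\{\kappa,(1-\varepsilon)^2/2\}$ in place of $\kappa$. (The hypothesis printed there as $k\le N^{1/\varepsilon}$ is $k\le N^{1-\varepsilon}$ in its proof.) For free layout and $k\le\sqrt[3]N$, take $\varepsilon=2/3$. Both of our constants are then $1/16$, which implies Theorem 7 of [2], where they are $1/24$ and $1/84$.

Combining Theorem 5 with (1), the scanning bound (2), and Lemma 2 gives the main theorem of [2].

**Corollary 6.** *Let $M\ge3B$, $N\ge B$, $0<\varepsilon<1$, and $k\le N^{1-\varepsilon}$. On the semiring I/O-machine, the worst-case complexity of SpMV for $N\times N$ matrices with $kN$ nonzeros is*

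$$\Theta\left(\min\left\{\frac{kN}B\left(1+\log^+_{M/B}R\right),\ kN\right\}\right),$$

*where $R=N/\max\{k,M\}$ for column major layout and $R=N/(kM)$ for free layout. The implied constants depend only on $\varepsilon$.*

## 5 Lower Bound: Free Layout of the Vectors

The encoding uses the order of $x$ and $y$ only to find the roots. If the algorithm chooses these orders, we add the missing information to the code.

**Corollary 7.** *Assume the hypotheses of Theorem 5 with free matrix layout and $k\ge3$, but let the algorithm also choose the order of $x$ and $y$ for each conformation. Then*

$$\ell\ge\min\left\{\left(\frac78-\frac2k\right)\kappa\,\frac{kN}B\log_{M/B}\frac N{kB},\ \frac{\varepsilon}{8(2-\varepsilon)}\,kN\right\}.$$

*Proof.* Again assume $Q=N/(kB)\ge1$ and $\ell\le h/(8d)$. Extend the code by the track of every $x_j$ and every $y_i$. Each of these has $\lceil N/B\rceil\le2kQ\le\mu^kQ$ possible values. The bound in Lemma 4 thus grows by a factor of at most

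$$(\mu^kQ)^{2N}=\mu^{2h}Q^{2h/k}\le\mu^{2B\ell}Q^{2h/k}.$$

In place of (4) we get $Q^{(7/8-2/k)h}\le\mu^{(12+d/3)B\ell}$. The claim follows from $\kappa(12+d/3)\le\frac34+\frac29<1$. □

For $k\ge3$ we have $\frac78-\frac2k\ge\frac5{24}$, so the free-layout case of Corollary 6 remains valid in this setting. For $\varepsilon=2/3$ and $k\ge10$, the two constants in Corollary 7 are at least $1/24$ and $1/16$. This implies Corollary 8 of [2], which assumes $21<k\le\sqrt[3]N$, has the constants $\frac1{24}$ and $\frac1{96}-\frac3{16k}$, and has the smaller quantity $N^{1-2/k}/(kM)$ inside the logarithm.
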